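\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Polynomial-Time Estimation of Subject Means in Heterogeneous Reduced-Rank Regression: Conditionally Optimal Rates over Arbitrary Designs}
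\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In heterogeneous reduced-rank regression, $n$ subjects with $q$ responses and $p$ covariates share a coefficient matrix of rank $r$ and fall into $K$ latent subgroups with different intercepts. We ask how well the subject means can be estimated in polynomial time when the design is arbitrary, membership may depend on the covariates in any way, and the subgroups need not be separated. We assume spherical Gaussian errors of known variance, that $K$ and the standardized range of the intercepts are $n^{o(1)}$, and that $(r+K)(p+q)+K^2q\le n$. Exhaustive search then has risk $O(\min\{q,\ln K\})$ per subject, while low-rank methods guarantee $O(\min\{q,K\})$. We propose an estimator that fits polynomial equations in place of labels. For each fixed integer $s\ge2$ and $\delta>0$, it runs in polynomial time and has risk $O(sK^{1/s})$ once $n\ge p^{s/2+\delta}$. These rates are optimal under a hardness hypothesis for non-Gaussian component analysis, whose low-degree version we prove. Specifically, let $n=p^{\alpha}$ with $s<2\alpha<s+1$, let $K$ be bounded, and allow a sufficiently large range of intercepts. Under the hypothesis, the best worst-case risk in polynomial time is, up to absolute constants,
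\[
\min\Big\{q,\ r+\ln K,\ \min_{2\le j\le s}jK^{1/j}\Big\}.
\]
\end{abstract}

\noindent\textbf{\textit{Keywords---}} Computational limits; Heterogeneity; Minimax rate; Multi-response; Subgroup analysis; Sum of squares

\section{Introduction}

Patients, customers and experimental samples often respond differently even after their recorded characteristics have been taken into account. A common explanation is that they belong to a few unobserved subgroups. Modeling these subgroups should make it possible to pool similar subjects, and so to estimate the mean response of each individual more accurately.

Ma and Huang \cite{MH} described subgroups by different intercepts in a linear model and estimated them by concave pairwise fusion. When there are many responses, the classical way to pool information is reduced-rank regression \cite{Iz,BSW}. Wu, Zhang, Li and Zheng \cite{WZLZ} combined the two ideas in a model with $K$ intercept vectors and a shared coefficient matrix of low rank. They showed that the estimator that knows the subgroups is a local minimizer of a rank-constrained fusion criterion. Their Theorem 3 also states a bound on the error of the fitted means for a minimizer of an information criterion, with no condition on the design or on the separation of the subgroups. Neither result concerns an estimator known to be computable in polynomial time.

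This leaves a basic question: how much can a feasible method gain from subgroup structure, beyond what low rank already gives? The matrix of intercepts has rank at most $K$, so truncated singular value decompositions estimate it with squared error of order $\min\{q,K\}$ per subject. A search over all partitions reduces this to $\min\{q,\ln K\}$. To our knowledge, the first rate is the best polynomial-time guarantee available for general designs.

Much more is known without covariates. Spherical Gaussian mixtures can be learned in polynomial time at separation $K^{\delta}$ \cite{HL,KSS,DKS18}, and even at nearly optimal separation \cite{LL}. These methods cannot simply be applied to regression residuals. If membership depends on the covariates, least squares absorbs part of the intercepts, and the means of the residuals take up to $n$ values. Diakonikolas and Kane \cite{DK} used polynomials that vanish on the components to learn mixtures, including mixtures of regressions with Gaussian covariates independent of the labels. With polynomials of degree $s$, their search takes time exponential in $K^{1/s}$. Evidence of computational barriers is known for mixtures with unknown covariance \cite{DKS17,DDW}. None of these results gives the attainable error in the model of \cite{WZLZ}.

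This paper makes three contributions, all for spherical Gaussian errors of known variance and with the size restrictions stated in the abstract.

First, we construct a polynomial-time estimator whose risk per subject is $O(sK^{1/s})$ when $n\ge p^{s/2+\delta}$ (Theorem~\ref{thm:upper}). The rate $K$ thus falls to $K^{1/2}$ just above $n=p$, to $K^{1/3}$ above $n=p^{3/2}$, to $K^{1/4}$ above $n=p^2$, and so on. The result holds for every design and every assignment of subjects to subgroups. It needs no hardness hypothesis, and the estimator does not know $K$ or $r$.

Second, we show that both the height and the location of each step are optimal under a hardness hypothesis (Theorems~\ref{thm:lower} and~\ref{thm:main}). The hypothesis is an instance of the conjectured $p^{k/2}$ sample barrier for detecting structure that first appears in moments of order $k$ \cite{DLB,DIKR}. We prove its low-degree version.

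Third, under the same hypothesis, the oracle rate of \cite{WZLZ} can be out of reach in polynomial time even when their design conditions hold and the subgroups are far apart (Corollary~\ref{cor:sep}).

Several ingredients are borrowed. Vanishing polynomials, and the dimension count behind $K^{1/s}$, come from \cite{DK}. We remove noise from moments with Hermite polynomials as in \cite{WY}, and minimize a corrected nonconvex loss in the spirit of \cite{LW}. Our convex relaxation follows the work on tensor completion and refutation at $p^{s/2}$ samples \cite{BM,AGK}, and its analysis uses a reweighting related to that of \cite{HKM}. The main new steps are a regression for equations that move with the covariates, a polynomial-time projection onto the solutions of those equations, and the matching hard instances.

Section~\ref{sec:method} describes the model and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. The proofs are in two appendices.

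\section{Heterogeneity learning without labels}\label{sec:method}

\subsection{Model setting}

We observe a fixed design $X\in\R^{n\times p}$ with rows $x_i^\top$ and a response matrix
\begin{equation}\label{model}
Y=\Theta+E\in\R^{n\times q},\qquad \Theta=WC+XB .
\end{equation}
Here $W$ is an $n\times K$ membership matrix and $C$ has rows $c_1^\top,\dots,c_K^\top$. Subject $i$ belongs to subgroup $k(i)$ and has mean $\theta_i=c_{k(i)}+B^\top x_i$. The following condition is in force throughout.

\begin{condition}\label{con:noise}
The entries of $E$ are independent $N(0,\sigma^2)$, and $\sigma$ is known.
\end{condition}

For $K\ge2$, $r\ge1$ and $R>0$, let $\cM(X)$ be the set of all $\Theta$ in \eqref{model} with
\[
\rank(B)\le r,\qquad \max_{k,l}\|c_k-c_l\|\le R\sigma .
\]
Subgroups may be empty, and the size of $B$ is unrestricted. The worst-case risk per subject of a possibly randomized estimator is
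\[
\cR(\wh\Theta)=\sup_{X}\ \sup_{\Theta\in\cM(X)}\frac{\E\|\wh\Theta-\Theta\|_F^2}{n\sigma^2}.
\]
This is the loss in Theorem 3 of \cite{WZLZ}. It is meaningful even when $W$ is not identifiable.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_X$ for the projection onto the column space of $X$. When used as scalars, $c,C,c_0,C_0,\dots$ are positive absolute constants, as are the constants implied by $O(\cdot)$ in exponents. We count arithmetic operations and, as is customary, treat eigendecompositions and bounded semidefinite programs as solvable in time polynomial in their size.

\subsection{Estimation via vanishing polynomials}\label{sec:poly}

Suppose for now that $\theta_i\in\R^d$, and that we have three independent observations $y_i',y_i'',y_i'''\sim N(\theta_i,I_d)$ for each subject. Put $v_i=\theta_i-y_i'$ and $u_i=B^\top x_i+c_1-y_i'$. Then $v_i-u_i$ takes at most $K$ values. For each $j$ there is therefore a projection $\Pi_j$, with kernel of dimension at most $K$, such that
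\begin{equation}\label{vanish}
\Pi_j(v_i-u_i)^{\otimes j}=0\qquad\text{for all } i .
\end{equation}
These equations do not involve the labels. As polynomials in $v_i$, they have coefficients that are polynomials in the observed vector $(x_i,y_i')$, and their leading coefficient $\Pi_j$ is close to the identity. We estimate equations with these two properties. We never estimate $W$, $C$ or $B$.

A \emph{pseudo-expectation} of degree $2j$ is a linear functional $\pE$ on polynomials of degree at most $2j$ with $\pE1=1$ and $\pE h^2\ge0$. It \emph{satisfies} $g\ge0$ if $\pE(gh^2)\ge0$ whenever $\deg(gh^2)\le 2j$. These are semidefinite constraints.

Fix integers $s\ge2$, $G\ge16$ and $H\ge1$, and feature vectors $z_i\in\R^P$ with first coordinate $1$. We use either $z_i=(1,x_i,y_i')$ or $z_i=(1,y_i')$. Write $s=2j+\nu$ with $\nu\in\{0,1\}$. The polynomials of degree at most $j$, evaluated at $z_1,\dots,z_n$, form a subspace of $\R^n$. Let $\psi_i^\top$ be the rows of a basis matrix for it, normalized by $\sum_i\psi_i\psi_i^\top=nI$. Define $\chi_i$ in the same way for degree at most $\nu$. Let $\cF$ be the set of $f\in[-1,1]^n$ of the form
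\[
f_i=\pE\big[\ip{\chi_i}{a}\ip{\psi_i}{w}^2\big],
\]
where $\pE$ is a pseudo-expectation of degree $4$ in $(a,w)$ satisfying $\|a\|^2\le1$, $\|w\|^2\le1$ and $\ip{\psi_i}{w}^2\le1$ for all $i$. The set $\cF$ is convex and symmetric.

Let $\phi(v)=(1,v,v^{\otimes2},\dots,v^{\otimes s})\in\R^m$, which has $s+1$ blocks. Let $\cQ$ be the convex set of tuples $Q=(Q_1,\dots,Q_n)$ of block lower triangular $m\times m$ matrices such that
\begin{itemize}
\item[(i)] each entry of $Q_i$, viewed as a vector indexed by $i$, lies in $G^{3s}\cF$;
\item[(ii)] the diagonal blocks satisfy $\sum_{j=0}^s\|Q_{i,jj}-I\|_F^2\le(s+1)H$ for every $i$.
\end{itemize}
Let $\mathrm{He}_k$ be the monic Hermite polynomials of the standard normal law. Form $\wh M_i$ from $\phi(v)\phi(v)^\top$ by replacing each monomial $\prod_l v_l^{\beta_l}$ by $\prod_l\mathrm{He}_{\beta_l}(y''_{il}-y'_{il})$. Given $y_i'$, it is unbiased for $\phi(v_i)\phi(v_i)^\top$. Define the symmetric bilinear forms
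\[
\wh L(Q,Q')=\frac1n\sum_{i=1}^n\tr(Q_i\wh M_iQ_i'^\top),\qquad
L(Q,Q')=\frac1n\sum_{i=1}^n\ip{Q_i\phi(v_i)}{Q_i'\phi(v_i)} .
\]
The first is observable. We use it to make $L(Q,Q)$ small.

\subsection{Algorithm}\label{sec:alg}

The \emph{core procedure} has three steps.

\smallskip\noindent\textbf{Step 1 (fit the equations).} Start from $Q_i=I$ for all $i$. Let $Q'$ minimize the linear function $\wh L(Q,\cdot)$ over $\cQ$. If $\wh L(Q,Q-Q')\le1/n$, stop. Otherwise replace $Q$ by $Q+(Q'-Q)/(4n^2)$ and repeat, making at most $8n^4$ updates. Call the result $\wh Q$.

\smallskip\noindent\textbf{Step 2 (form a subspace for each subject).} Let $D_i$ be block diagonal, with $j$th block the part of the singular value decomposition of $\wh Q_{i,jj}-I$ whose singular values exceed $1/2$. Then $T_i=\wh Q_i-D_i$ is invertible. Let $U_i$ be the column space of $T_i^{-1}D_i$.

\smallskip\noindent\textbf{Step 3 (project).} Find the least $\rho\in\{0,\dots,n\}$ for which some pseudo-expectation of degree $2s$ in $v\in\R^d$ satisfies $\|y_i'''-y_i'-v\|^2\le\rho$ and has $\dist(\pE\phi(v),U_i)\le G^{-2s}$. Let $\wh v_i$ be the projection of $\pE v$ onto the ball of radius $G$, or $0$ if there is no such $\rho$. Return $\wh\theta_i=y_i'+\wh v_i$.

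\smallskip
The full estimator $\wh\Theta_t$ has one input besides $(X,Y,\sigma)$, a maximal degree $t\ge2$.
\begin{enumerate}
\item Draw independent standard Gaussian $n\times q$ matrices $Z_1,\dots,Z_5$ with average $\bar Z$. Put $Y^{(j)}=Y/(\sqrt5\sigma)+Z_j-\bar Z$. These five matrices are independent, with mean $\Theta/(\sqrt5\sigma)$ and standard Gaussian errors.
\item For $d\le\min\{q,n\}$, let $V_d$ contain the leading $d$ right singular vectors of $(I-P_X)Y^{(1)}$. For $k\le\min\{p,q,n\}$, let $S_k$ be the best approximation of $P_XY^{(1)}$ of rank $k$.
\item Run the core procedure on the rows of $Y^{(2)}V_d$, $Y^{(3)}V_d$, $Y^{(4)}V_d$ for every $d$, $s\le t$, $G\le n$, $H\le n$ and both choices of features. Each output $\wh\Theta^\circ\in\R^{n\times d}$ and each $k$ give a candidate $\wh\Theta^\circ V_d^\top+S_k(I-V_dV_d^\top)$. Add $Y^{(1)}$ as a candidate.
\item Return $\sqrt5\sigma$ times the candidate nearest to $Y^{(5)}$.
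\end{enumerate}
There are polynomially many semidefinite programs, each of size $(npq)^{O(t)}$. The running time is therefore $(npq)^{O(t)}$, whatever the value of $K$.

\subsection{Convergence of the algorithm}

Step 1 is the Frank--Wolfe method for a loss that need not be convex. The following is its usual stationarity guarantee \cite{LJ}.

\begin{proposition}\label{prop:fw}
If $|\wh L|\le n$ on $\cQ\times\cQ$, then $\wh L(\wh Q,\wh Q-Q')\le1/n$ for every $Q'\in\cQ$.
\end{proposition}

Stationarity will be enough. The form $\wh L$ is uniformly close to $L$, and $Q\mapsto L(Q,Q)$ is convex with minimum zero by \eqref{vanish}.

\section{Theoretical properties}\label{sec:theory}

We begin with the benchmark for unlimited computation. Its proof is standard.

\begin{theorem}\label{thm:stat}
If $R\ge2\sqrt{\log_2K}$, then
\[
c\min\{q,\ln K\}\le\inf_{\wh\Theta}\cR(\wh\Theta)\le C\Big[\min\{q,\ln K\}+\frac{Kq+r(p+q)}{n}\Big].
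\]
\end{theorem}

The proof also shows that the lower bound holds with probability tending to one. Without separation, the total squared error must therefore contain a term proportional to $n$. The bound in Theorem 3 of \cite{WZLZ} has no such term, so it cannot hold uniformly when the memberships are estimated.

The next theorem is our main algorithmic result.

\begin{theorem}\label{thm:upper}
Let $2\le s\le t$ and $G=\lceil\max\{16,t,K,R,\ln n\}\rceil$. If $n\ge p^{s/2}G^{C_0t^2}$, then
\[
\cR(\wh\Theta_t)\le C\Big[\min\Big\{q,\ sK^{1/s},\ \min_{2\le j\le t}(r+j)K^{1/j}\Big\}+\frac{(r+K)(p+q)+K^2q}{n}\Big].
\]
\end{theorem}

The range $R$ affects the required sample size but not the risk. For fixed $t$ and $n\ge p^{s/2+\delta}$, both $K$ and $R$ may grow like a small power of $n$.

To show optimality, we use covariates whose first $s$ moments say nothing about the mean response. Let $d\ge1$, $M=\binom{d+s}{s}$ and $\eta=3^{-s}/(30M^2\sqrt d)$. Lemma~\ref{lem:quad} gives one set $\cC\subset\R^d$ of at most $2M$ points with the following property. For every $a\in[-\eta,\eta]^d$, some law $\pi_a$ on $\cC$ has the same moments as $N(a,I_d)$ up to degree $s$.

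\begin{definition}[Testing problem]\label{def:test}
Let $b$ be a positive integer. Draw $a$ uniformly from $[-\eta,\eta]^d$, then $\gamma\sim\pi_a$, and independently $\xi\sim N(0,I_d)$. Put
\[
u=a-\gamma,\qquad \theta=(b/\eta)a,\qquad \ell=\theta+\xi/\sqrt2 .
\]
Take $n$ independent copies of these variables and independent $g_i\sim N(0,I_p)$. We observe $(x_i,\ell_i)_{i\le n}$. Under $H_0$, $x_i=g_i$. Under $H_1$, $x_i=Vu_i+(I-VV^\top)g_i$, where $V$ is an independent uniformly random $p\times d$ matrix with orthonormal columns.
\end{definition}

Given $\ell$, the vector $u$ matches $N(0,I_d)$ up to degree $s$. This is non-Gaussian component analysis with labels, in the sense of \cite{DIKR}. For Gaussian multi-index models with this property, about $p^{(s+1)/2}$ samples are needed by low-degree tests \cite{DLB}. Statistical query lower bounds of the same type are given in \cite{DIKR}.

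\begin{hypothesis}\label{hyp}
Fix $s\ge2$ and $\delta>0$. Suppose $n\le p^{(s+1)/2-\delta}$, $d=p^{o(1)}$ and $b\le\ln n$. Then no randomized polynomial-time test for Definition~\ref{def:test} has error probabilities summing to at most $1/3$ for infinitely many $n$.
\end{hypothesis}

Here and in the lower bounds, algorithms may be told all size parameters. The hypothesis is unproved. The pair $(u,\ell)$ has a density, so there is no exact algebraic relation of the kind that elimination or lattice methods exploit. The following proposition gives the usual low-degree evidence \cite{KWB}.

\begin{proposition}\label{prop:low}
In the regime of Hypothesis~\ref{hyp}, let $F$ be a polynomial of degree at most $p^{\delta/(s+1)}$ in $x_1,\dots,x_n$, whose coefficients are arbitrary square-integrable functions of $\ell_1,\dots,\ell_n$. Then, uniformly in $F$,
\[
|\E_{H_1}F-\E_{H_0}F|\le o(1)\sqrt{\mathrm{Var}_{H_0}F}.
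\]
\end{proposition}

The remaining results are asymptotic.

\begin{condition}\label{con:regime}
We have $n=p^{\alpha+o(1)}\to\infty$, where $\alpha>1$ is fixed and $2\alpha$ is not an integer. Put $s=\lfloor2\alpha\rfloor$. Moreover, $K=n^{o(1)}$, $C_14^sK^3\le R=n^{o(1)}$, and $(r+K)(p+q)+K^2q\le n$.
\end{condition}

The lower bound on $R$, in which $C_1$ is a large absolute constant, only ensures that the class contains the hard instances.

\begin{theorem}\label{thm:lower}
Assume Condition~\ref{con:regime} and Hypothesis~\ref{hyp}. Let $d_s$ be the largest integer with $2\binom{d_s+s}{s}\le K$, and put $d=\min\{q,r,d_s\}$. For every polynomial-time estimator and all large $n$, there are $X$ and $\Theta\in\cM(X)$ such that
\[
\Pr\big(\|\wh\Theta-\Theta\|_F^2\ge c_0\sigma^2nd\big)\ge1/4 .
\]
\end{theorem}

Combining the upper and lower bounds determines the rate.

\begin{theorem}\label{thm:main}
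Assume Condition~\ref{con:regime}, and suppose that $K$ is bounded or that $r\ge\min\{q,sK^{1/s}\}$. Put
\[
\Psi=\min\Big\{q,\ r+\ln K,\ \min_{2\le j\le s}jK^{1/j}\Big\}.
\]
For a suitable fixed $t$, $\cR(\wh\Theta_t)\le C\Psi$ for all large $n$. Under Hypothesis~\ref{hyp}, every polynomial-time estimator has $\cR(\wh\Theta)\ge c\Psi$ for all large $n$. The constants $c$ and $C$ do not depend on $\alpha$, $K$, $q$ or $r$.
\end{theorem}

The theorem shows how the two structures in the model interact. The rank does not enter the statistical rate $\min\{q,\ln K\}$, but it limits the cost of computation to $O(r)$ per subject. If $r\le\ln K$, that cost is only a constant factor. If $q,r\ge K$, then under the hypothesis the minimax order is attainable in polynomial time exactly when $\ln n/\ln p$ is at least of order $\ln K$.

Separation does not remove the obstacle.

\begin{corollary}\label{cor:sep}
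Fix $s\ge2$ and $1<\alpha<(s+1)/2$. Let $n=p^{\alpha+o(1)}$ and $q=r=1$. For a small constant $c_s>0$, consider all instances with at most $2s+2$ subgroups, each of size at least $c_sn$, such that
\[
\min_{k\ne l}|c_k-c_l|\ge c_s\sigma\ln n,\qquad
\lambda_{\min}\big((W,X)^\top(W,X)\big)\ge c_sn,\qquad
\max_i\|x_i\|\le2\sqrt p .
\]
Some estimator has total squared error $O_P(\sigma^2p\ln n)$ uniformly over this class. Under Hypothesis~\ref{hyp}, for all large $n$ every polynomial-time estimator has error at least $c_0\sigma^2n$ with probability at least $1/4$ on some instance in the class.
\end{corollary}

These instances satisfy the noise and design conditions of \cite{WZLZ}, under which the oracle estimator has error $O_P(\sigma^2p)$. Under the hypothesis, no polynomial-time algorithm can find it uniformly over the class.

\section{Discussion}\label{sec:disc}

Subgroup structure can improve the estimation of individual means even when the subgroups cannot be found. Each additional factor $\sqrt p$ in the sample size permits equations of one higher degree, and under Hypothesis~\ref{hyp} no polynomial-time method gains more in the worst case.

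The results have limits. The computational lower bounds are conditional, and their instances have memberships that depend on the covariates. The estimator is polynomial but far from practical, and we report no numerical study. It uses the Gaussian law of the errors and the value of $\sigma$. We do not treat integer values of $2\alpha$ or intercepts of unrestricted range. When $K\to\infty$ and $r$ is small, the bounds agree only up to a factor $C_\delta K^\delta$ for each fixed $\delta>0$. Removing these restrictions, and allowing slopes that vary between subgroups, remain open.

\section*{Appendix A: Proofs of the main results}

We take $\sigma=1$, except in the proof of Theorem~\ref{thm:upper}, where we scale so that each $Y^{(j)}$ has mean $\Theta$. That scaling only reduces the range of the intercepts.

\bigskip\noindent\textbf{Proof of Proposition~\ref{prop:fw}.}
Put $\tau=1/(4n^2)$. An update changes $\wh L(Q,Q)$ by
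\[
-2\tau\wh L(Q,Q-Q')+\tau^2\wh L(Q-Q',Q-Q')<-2\tau/n+4n\tau^2=-1/(4n^3).
\]
Since $\wh L(Q,Q)\in[-n,n]$, the stopping rule is met after fewer than $8n^4$ updates. At that point $Q'$ maximizes $\wh L(\wh Q,\wh Q-\cdot)$ over $\cQ$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:stat}.}
Let $d=\min\{q,\lfloor\log_2K\rfloor\}$ and $B=0$. Use the intercepts $\{-1,1\}^d\times\{0\}^{q-d}$ with independent uniform labels. Lemma~\ref{lem:bayes} gives the lower bound, both in expectation and in probability.

The estimator $Y$ has risk $q$. For the other upper bound, use least squares over all $W'C'+XB'$ with $\rank(B')\le r$. For fixed $W'$, let $Z_{W'}$ be the supremum of $\ip{E}{\Delta}/\|\Delta\|_F$ over the nonzero differences $\Delta=W'C'+XB'-\Theta$. The basic inequality for least squares gives $\|\wh\Theta-\Theta\|_F\le2\max_{W'}(Z_{W'})_+$. Let $P_1$ project onto the column space of $(W,W')$, and $P_2$ onto that of $(I-P_1)X$. Since $(I-P_1)\Delta$ has rank at most $2r$,
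\[
Z_{W'}\le\|P_1E\|_F+\sqrt{2r}\,\|P_2E\| .
\]
The right side has mean at most $\sqrt{2Kq}+\sqrt{2r}(\sqrt p+\sqrt q)$. Each $Z_{W'}$ is $1$-Lipschitz in $E$, and there are $K^n$ choices of $W'$. Gaussian concentration now gives $\E\|\wh\Theta-\Theta\|_F^2\le C\{Kq+r(p+q)+n\ln K\}$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
\emph{Selection.} Condition on $Y^{(1)},\dots,Y^{(4)}$ and fix a candidate $\Theta_0$. Let $Z$ be the maximum of $|\ip{Y^{(5)}-\Theta}{\Theta'-\Theta_0}|/\|\Theta'-\Theta_0\|_F$ over the candidates $\Theta'\neq\Theta_0$. The selected candidate satisfies
\[
\|\wh\Theta-\Theta\|_F^2\le\|\Theta_0-\Theta\|_F^2+2Z\big(\|\wh\Theta-\Theta\|_F+\|\Theta_0-\Theta\|_F\big).
\]
Hence $\|\wh\Theta-\Theta\|_F\le\|\Theta_0-\Theta\|_F+2Z$. There are at most $n^6$ candidates, so $\E Z^2\le C\ln n$. It therefore suffices to exhibit a candidate for each term in the minimum. The candidate $Y^{(1)}$ gives $q$.

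\emph{Reduction to $K$ responses.} Take $d=\min\{q,K\}$ and $k=\min\{r+K,p,q\}$. Put $\wh\Pi=V_dV_d^\top$ and $\Theta_\perp=(I-P_X)\Theta$. The squared error of the candidate is at most
\begin{equation}\label{three}
\|\wh\Theta^\circ-\Theta V_d\|_F^2+\|S_k-P_X\Theta\|_F^2+\|\Theta_\perp(I-\wh\Pi)\|_F^2 .
\end{equation}
Let $E_1=Y^{(1)}-\Theta$. Since $\rank(P_X\Theta)\le k$, the second term is at most $8k\|P_XE_1\|^2$. Its mean is at most $C(r+K)(p+q)$.

For the third term, note that $\Theta_\perp=(I-P_X)WC$ has rank at most $d$. Let $\Pi_0$ be a projection of rank $d$ with $\Theta_\perp\Pi_0=\Theta_\perp$. Put $F=(I-P_X)E_1$, $n'=n-\rank(X)$ and $\Delta=\|\Theta_\perp(I-\wh\Pi)\|_F$. Expanding $\|(\Theta_\perp+F)\wh\Pi\|_F^2\ge\|(\Theta_\perp+F)\Pi_0\|_F^2$ gives
\begin{align*}
\Delta^2&\le-2\ip{\Theta_\perp(I-\wh\Pi)}{F}+\ip{F^\top F-n'I}{\wh\Pi-\Pi_0}\\
&\le2\Delta\|P_{\Theta_\perp}F\|_F+2d\|F^\top F-n'I\| .
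\end{align*}
We have $\E\|P_{\Theta_\perp}F\|_F^2\le Kq$ and the standard Wishart bound $\E\|F^\top F-n'I\|\le C(\sqrt{nq}+q)$. Thus $\E\Delta^2\le CK(\sqrt{nq}+q)\le C(n+K^2q)$.

\emph{The core procedure.} Condition on $Y^{(1)}$. The matrix $\Theta V_d$ has the form \eqref{model} with $d$ responses, and we reuse the symbols $c_k$ and $B$ for its parameters. We bound the first term of \eqref{three} by Lemma~\ref{lem:core} in two ways. In both, the sample size condition of the lemma holds if $C_0$ is large, because $p+d+1\le pG^2$.

First take $z_i=(1,x_i,y_i')$, degree $s$, and $u_i=B^\top x_i+c_1-y_i'$. Then $v_i-u_i=c_{k(i)}-c_1$. The lemma applies with $H=K$ and gives $CsK^{1/s}$ per subject.

Next take $z_i=(1,y_i')$ and degree $j\le t$. Let $\Pi$ project onto the row space of $B$, which has dimension $r'\le\min\{r,d\}$. Put
\[
u_i=(I-\Pi)(c_1-y_i')=(I-\Pi)(v_i-c_{k(i)}+c_1).
\]
Then $\|u_i\|\le\|v_i\|+G$. The vector $v_i-u_i=\Pi v_i+(I-\Pi)(c_{k(i)}-c_1)$ lies in one of $K$ subspaces of dimension at most $r'+1$. The lemma applies with $H=K\binom{r'+j}{j}\le n$, and $jH^{1/j}\le e(r+j)K^{1/j}$. \hfill$\square$

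\bigskip\noindent\textbf{Proof of Proposition~\ref{prop:low}.}
Let $\mathbf h_k$ be the normalized Hermite tensor of order $k$, and put $\zeta_k(\ell)=\E[\mathbf h_k(u)\mid\ell]$. Moment matching gives $\zeta_k=0$ for $1\le k\le s$. By Lemma~\ref{lem:quad}, $\|u\|^2\le\varrho:=Csd$, where we may assume $\varrho\ge2d$. Mehler's formula states that
\[
\sum_{k\ge0}z^k\|\mathbf h_k(u)\|^2=(1-z^2)^{-d/2}\exp\{z\|u\|^2/(1+z)\}.
\]
At $z=1/\varrho$ the right side is less than $4$. Hence $\|\zeta_k\|^2\le(4\varrho)^k$ for all $k$.

The labels have the same law under both hypotheses and are independent of $V$. Also $\E_{H_1}[\mathbf h_k(x)\mid V,\ell]=V^{\otimes k}\zeta_k(\ell)$. Let $D=p^{\delta/(s+1)}$. Expanding $F$ in Hermite polynomials shows that the square of the ratio to be bounded is at most
\[
\sum_{1\le k_1+\dots+k_n\le D}\E_\ell\Big\|\E_V\bigotimes_{i}V^{\otimes k_i}\zeta_{k_i}(\ell_i)\Big\|^2 .
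\]
A term vanishes unless every nonzero $k_i$ exceeds $s$. So at most $2^kn^{k/(s+1)}$ terms of total degree $k$ are nonzero. Each is at most $(4\varrho)^k\E\|V^\top V'\|^k$, where $V'$ is an independent copy of $V$. For $k\ge2$, each entry of $V^\top V'$ has $L^k$ norm at most $\sqrt{k/p}$, so $\E\|V^\top V'\|^k\le(d\sqrt{k/p})^k$. The sum is therefore at most
\[
\sum_{k>s}\big(8\varrho d\,n^{1/(s+1)}\sqrt{D/p}\big)^k\le\sum_{k>s}\big(Csd^2p^{-\delta/(2s+2)}\big)^k\to0 .
\]
\hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
We may assume $d\ge1$. We give the reduction for any integer $b\le\ln n$, and take $b=1$ for the theorem.

Given the data of Definition~\ref{def:test}, draw $\xi_i'\sim N(0,I_d)$. Put $y_i=\ell_i+\xi_i'/\sqrt2$ and $\tilde y_i=\ell_i-\xi_i'/\sqrt2$. The errors $y_i-\theta_i$ and $\tilde y_i-\theta_i$ are independent standard Gaussian vectors, independent of $(X,\Theta)$. Under $H_1$,
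\[
\theta_i=(b/\eta)\gamma_i+(b/\eta)V^\top x_i .
\]
This is model \eqref{model} with rank $d\le r$ and at most $2\binom{d+s}{s}\le K$ intercepts. Their range is at most $Cb\sqrt{sd}/\eta\le C_1b4^sK^3$.

Append $q-d$ columns of pure noise to $Y$ and run the estimator. Keep the first $d$ columns of its output and truncate the entries to $[-b,b]$. This does not increase the loss. Call the result $\wh\Theta$, and let
\[
T=\|\tilde Y-\wh\Theta\|_F^2/(nd)-1 .
\]
Under either hypothesis, Chebyshev's inequality gives $T=\|\wh\Theta-\Theta\|_F^2/(nd)+o_P(1)$.

Let $4c_0>0$ be the Bayes risk for a uniform prior on a unit interval under standard Gaussian noise. Revealing the integer part of the mean can only reduce the Bayes risk, so the uniform prior on $[-b,b]$ has Bayes risk at least $4c_0$. Under $H_0$, $\Theta$ is independent of $X$, and Lemma~\ref{lem:bayes} gives $T\ge4c_0-o_P(1)$.

Reject $H_0$ when $T\le2c_0$. The type I error tends to zero. If the conclusion of the theorem failed for infinitely many $n$, the type II error would be at most $1/4+o(1)$ for those $n$. This contradicts Hypothesis~\ref{hyp}. \hfill$\square$

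\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Since $\alpha>s/2$ and $G=n^{o(1)}$, Theorem~\ref{thm:upper} applies for large $n$ with any fixed $t\ge s$ and with any $j\in\{2,\dots,s\}$ in place of $s$. If $r\ge\min\{q,sK^{1/s}\}$, this gives $C\Psi$. If $K$ is bounded, choose $t\ge\lceil\ln K\rceil$ as well. Then $j=\max\{2,\lceil\ln K\rceil\}$ gives $(r+j)K^{1/j}\le C(r+\ln K)$.

For the lower bound, we claim that
\begin{equation}\label{count}
\min_{2\le j\le s}jK^{1/j}\le C(d_s+\ln K).
\end{equation}
By maximality of $d_s$, we have $K/2<\binom{d_s+1+s}{s}\le\{e(d_s+2s)/s\}^s$. Hence $d_s\ge sK^{1/s}/(2e)-2s$. If $K^{1/s}\ge8e$, this is at least $sK^{1/s}/(4e)$. Otherwise $j=\max\{2,\lceil\ln K/\ln(8e)\rceil\}$ is at most $s$, and $jK^{1/j}\le8ej\le C\ln K$. This proves \eqref{count}. It follows that
\[
\Psi\le C\big[\min\{q,\ln K\}+\min\{q,r,d_s\}\big].
\]
Theorems~\ref{thm:stat} and~\ref{thm:lower} bound the risk below by a constant times each summand. \hfill$\square$

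\bigskip\noindent\textbf{Proof of Corollary~\ref{cor:sep}.}
Split $Y$ into two independent copies by adding and subtracting Gaussian noise. With probability tending to one, each residual $y_i^{(1)}-B^\top x_i$ is nearest to its own intercept. The true partition is then cut out of the points $(x_i,y_i^{(1)})$ by at most $2s+1$ halfspaces in $\R^{p+1}$. There are at most $n^{Csp}$ such partitions. Use the second copy for least squares over those with at most $2s+2$ parts. The argument of Theorem~\ref{thm:stat} gives error $O_P(p\ln n)$.

For the lower bound, use the reduction of Theorem~\ref{thm:lower} with $d=1$ and $b=\lfloor\ln n\rfloor$. It suffices to show that under $H_1$ the instance lies in the class with probability tending to one. Discard the points of $\cC$ of probability zero. The law of $(\gamma,u)$ depends only on $s$, which gives the separation and the subgroup sizes. The bound on $\|x_i\|$ follows from Gaussian concentration.

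Given $\gamma$, the variable $u$ has a density and hence a positive variance. The component of $x$ orthogonal to $V$ is an independent standard Gaussian vector. So, given $V$, the second moment matrix of a row of $(W,X)$ has smallest eigenvalue bounded below in terms of $s$. The rows are independent and uniformly sub-Gaussian, and $p=o(n)$. The sample second moment matrix therefore converges to it in operator norm. \hfill$\square$

\section*{Appendix B: Some lemmas and their proofs}

\begin{lemma}\label{lem:width}
{\rm(a)} Let $l_1,\dots,l_s$ be linear functions with $|l_k(z_i)|\le1$ for all $i,k$. Then $(\prod_kl_k(z_i))_{i\le n}\in e^s\cF$.

{\rm(b)} Let $n\ge3$, $\omega=P^{s/2}\ln n/n\le1$ and $g\sim N(0,I_n)$. Then $\E\sup_{f\in\cF}\ip{g}{f}\le7n\omega^{2/7}$.
\end{lemma}

\noindent\textbf{Proof.}
(a) Let $l$ be linear with $|l(z_i)|\le1$. Write $l(z_i)^\nu=\ip{\chi_i}{a}$ and $l(z_i)^j=\ip{\psi_i}{w}$. The normalization of the bases gives $\|a\|,\|w\|\le1$. Evaluation at $(a,w)$ is a feasible pseudo-expectation, so $(l(z_i)^s)_i\in\cF$. For independent random signs $\varepsilon_k$,
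\[
\prod_{k=1}^sl_k=\frac{s^s}{s!}\,\E\Big[\varepsilon_1\cdots\varepsilon_s\Big(\frac1s\sum_k\varepsilon_kl_k\Big)^s\Big].
\]
Convexity and symmetry of $\cF$ finish the proof.

(b) We use the matrix Gaussian series inequality \cite[Theorem 4.1.1]{Tr}. For fixed $d_1\times d_2$ matrices $A_i$,
\begin{equation}\label{tropp}
\E\Big\|\sum_ig_iA_i\Big\|\le\sqrt{2\lambda\ln(d_1+d_2)}\quad\text{if}\quad
\Big\|\sum_iA_iA_i^\top\Big\|,\ \Big\|\sum_iA_i^\top A_i\Big\|\le\lambda .
\end{equation}
In both uses below, $d_1+d_2\le n^3$.

Put $\tau=\omega^{2/7}$, $\kappa=P^j/\tau$ and $\kappa'=P^\nu/\tau$. At most $2\tau n$ indices have $\|\psi_i\|^2>\kappa$ or $\|\chi_i\|^2>\kappa'$. They contribute at most $2\tau n$, since $|f_i|\le1$. All sums below run over the other indices.

The Cauchy--Schwarz inequality for $\pE$ gives
\[
\Big(\sum_ig_if_i\Big)^2\le\pE\Big\|\sum_ig_i\ip{\psi_i}{w}^2\chi_i\Big\|^2=g^\top\Gamma g,
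\]
where $\Gamma_{ik}=\ip{\chi_i}{\chi_k}\pE[\ip{\psi_i}{w}^2\ip{\psi_k}{w}^2]$ and $\tr\Gamma\le n\kappa'$. Let $g'$ be an independent copy of $g$. By Jensen's inequality and a rotation of $(g,g')$,
\begin{equation}\label{decouple}
\E\sup_{\pE}(g^\top\Gamma g-\tr\Gamma)\le\E\sup_{\pE}(g^\top\Gamma g-g'^\top\Gamma g')=2\,\E\sup_{\pE}g^\top\Gamma g' .
\end{equation}

Condition on $g'$ and define
\[
J=\sum_kg_k'(\chi_k\otimes\psi_k)\psi_k^\top,\qquad J_i=(\chi_i^\top\otimes I)J,\qquad A_i=\psi_i\psi_i^\top\otimes J_i .
\]
The matrices $J_i$ and $A_i$ are symmetric. Let $\Sigma=\pE(w\otimes w)(w\otimes w)^\top$. It is positive semidefinite with trace at most $1$, and $g^\top\Gamma g'=\sum_ig_i\ip{\Sigma}{A_i}$. The constraints $\ip{\psi_i}{w}^2\le1$ and the bound $\sum_i\chi_i\chi_i^\top\preceq nI$ give
\[
\Big\langle\Sigma,\sum_iA_i^2\Big\rangle=\sum_i\|\psi_i\|^2\,\pE\big[\ip{\psi_i}{w}^2\|J_iw\|^2\big]\le\kappa\,\pE\sum_i\|J_iw\|^2\le\kappa n\|J\|^2=:\lambda .
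\]
We may assume $\lambda>0$. Put $N=I+\lambda^{-1}\sum_iA_i^2$, so that $\ip{\Sigma}{N}\le2$ for every feasible $\pE$. Then
\[
\sup_{\pE}g^\top\Gamma g'\le2\Big\|\sum_ig_iN^{-1/2}A_iN^{-1/2}\Big\| .
\]
Since $N\succeq I$, we have $\sum_i(N^{-1/2}A_iN^{-1/2})^2\preceq N^{-1/2}(\sum_iA_i^2)N^{-1/2}\preceq\lambda I$. By \eqref{tropp}, the conditional mean of the supremum is at most $2\|J\|\sqrt{6\kappa n\ln n}$.

Both variance matrices of the series $J$ have norm at most $n\kappa\kappa'$. So $\E\|J\|\le\sqrt{6n\kappa\kappa'\ln n}$. With \eqref{decouple}, and since $\nu\le s/2$,
\[
\Big(\E\sup_f\sum_ig_if_i\Big)^2\le n\kappa'+24n\kappa\sqrt{\kappa'}\ln n\le25n^2\tau^{-3/2}\omega=25n^2\tau^2 .
\]
Adding $2\tau n$ to the square root proves the claim. \hfill$\square$

\begin{lemma}\label{lem:proj}
Let $G\ge\max\{16,d,s\}$ and $n\ge4G^3$. Fix $v^*\in\R^d$ with $\|v^*\|\le G$, and a subspace $U$ of dimension at most $h$, where $h\ge1$. Suppose $\dist(\phi(v^*),U)\le G^{-2s}$. Apply Step 3 with this subspace and the observation $v^*+\epsilon$, where $\epsilon\sim N(0,I_d)$. Then
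\[
\E\|\wh v-v^*\|^2\le16s(2h)^{1/s}+1 .
\]
\end{lemma}

\noindent\textbf{Proof.}
The event $\|\epsilon\|^2>n$ contributes at most $4G^2\cdot G/n\le1$. Outside it, evaluation at $v^*$ is feasible for $\rho=\lceil\|\epsilon\|^2\rceil$. Write $\Delta=v-v^*$. The selected $\pE$ therefore satisfies $\varphi\ge0$, where $\varphi=1+2\ip{\epsilon}{\Delta}-\|\Delta\|^2$.

Put $\mu=\pE\|\Delta\|^{2s}$, and define the polynomial $f(g)=\pE(1+2\ip{g}{\Delta})^s$ on $\R^d$. Each term in the binomial expansion of $(\varphi+\|\Delta\|^2)^s$ is a sum of squares or $\varphi$ times a sum of squares. Hence
\begin{equation}\label{basic}
\mu\le f(\epsilon).
\end{equation}
Let $\|\cdot\|_{L^2}$ refer to a fresh $g\sim N(0,I_d)$. A nonnegative univariate polynomial is a sum of squares, so the inequality $(1+x)^{2s}\le4^s(1+x^{2s})$ may be used under $\pE$. With Cauchy--Schwarz and $(2s-1)!!\le s^s$, this gives
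\begin{equation}\label{l2}
\|f\|_{L^2}^2\le\pE\,\E_g(1+2\ip{g}{\Delta})^{2s}\le4^s+(16s)^s\mu .
\end{equation}

Write $(1+2\ip{g}{v-v^*})^s=\ip{\pi(g)}{\phi(v)}$ by the binomial theorem. Then $\|\pi(g)\|\le\{1+2(G+1)\|g\|\}^s$. Since $\E\|g\|^{2s}\le(3G)^s$,
\[
(\E\|\pi(g)\|^2)^{1/2}\le\{1+2(G+1)\sqrt{3G}\}^s\le G^{2s}.
\]
The functions $\ip{\pi(\cdot)}{u}$ with $u\in U$ form a space $\mathcal U$ of dimension at most $h$, which does not depend on $\epsilon$. Let $\Lambda$ be the sum of the squares of an orthonormal basis of $\mathcal U$. Then $\E\Lambda(\epsilon)\le h$, and $|f_0(\epsilon)|\le\sqrt{\Lambda(\epsilon)}\|f_0\|_{L^2}$ for all $f_0\in\mathcal U$.

The constraint on $\pE\phi(v)$ gives $f=f_0+f_1$ with $f_0\in\mathcal U$ and $|f_1(g)|\le G^{-2s}\|\pi(g)\|$. In particular $\|f_1\|_{L^2}\le1$. By \eqref{basic} and \eqref{l2},
\[
\mu\le\sqrt{\Lambda(\epsilon)}\,\big\{(16s)^{s/2}\sqrt\mu+2^s+1\big\}+G^{-2s}\|\pi(\epsilon)\| .
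\]
It follows that
\[
\mu\le(16s)^s\Lambda(\epsilon)+2(2^s+1)\sqrt{\Lambda(\epsilon)}+2G^{-2s}\|\pi(\epsilon)\| .
\]
The right side has mean at most $2(16s)^sh$.

Finally, for a unit vector $a$ we have $(\pE\ip{a}{\Delta})^{2s}\le\pE\ip{a}{\Delta}^{2s}\le\mu$. The first inequality holds because $x^{2s}$ minus a tangent line is a sum of squares. The second holds because $\|\Delta\|^{2s}-\ip{a}{\Delta}^{2s}$ is a sum of squares. Thus $\|\wh v-v^*\|^2\le\|\pE\Delta\|^2\le\mu^{1/s}$, and Jensen's inequality completes the proof. \hfill$\square$

\begin{lemma}\label{lem:core}
In the setting of Section~\ref{sec:poly}, let $G\ge\max\{16,d,s,\ln n\}$. Suppose that some linear map gives vectors $u_i=u(z_i)$ such that $\|u_i\|\le\|v_i\|+G$ and
\[
\dim\mathrm{span}\{(v_i-u_i)^{\otimes j}:i\le n\}\le H\qquad\text{for }0\le j\le s .
\]
If $n\ge P^{s/2}G^{C_2s^2}$, the core procedure satisfies $n^{-1}\sum_i\E\|\wh\theta_i-\theta_i\|^2\le CsH^{1/s}$.
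\end{lemma}

\noindent\textbf{Proof.}
The $v_i$ are standard Gaussian and $\sqrt d+\sqrt{6\ln n}\le G$. So $\max_i\|v_i\|\le G$ with probability at least $1-n^{-2}$. We always have $\|\wh\theta_i-\theta_i\|\le G+\|v_i\|$, so the exceptional event contributes at most $CG^2/n$. Condition on $(y_i')_{i\le n}$ outside that event. Note that $m\le(s+1)G^s$ and $\|\phi(v_i)\|\le G^{O(s)}$.

\emph{The true equations are feasible.} Let $\Pi_j$ project onto the orthogonal complement of the span in the statement. Define $Q_i^*$ by expanding $\Pi_j(v-u_i)^{\otimes j}$, for $0\le j\le s$, in the blocks of $\phi(v)$. It is block lower triangular with diagonal blocks $\Pi_j$, so constraint (ii) holds. Each entry is a sum of at most $(2d)^s$ monomials in $u_i$ of degree at most $s$. The coefficients lie in $[-1,1]$ and do not depend on $i$. Since $\|u_i\|\le2G$, Lemma~\ref{lem:width}(a) puts each entry in $(4eG^2)^s\cF\subset G^{3s}\cF$. Thus $Q^*\in\cQ$ and $Q_i^*\phi(v_i)=0$ for all $i$.

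\emph{The corrected loss is uniformly accurate.} Let $\varepsilon=\sup_{\cQ\times\cQ}|\wh L-L|$. The difference is a sum of $m^3$ terms of the form $G^{6s}n^{-1}\sum_i\xi_if_if_i'$. Here $f,f'\in\cF$, and $\xi_i$ is a fixed entry of $\wh M_i-\phi(v_i)\phi(v_i)^\top$. The $\xi_i$ are independent and centered. The bound $|\mathrm{He}_k(x)|\le(|x|+\sqrt k)^k$ and Gaussian tails give $\E\max_i|\xi_i|\le G^{O(s)}$.

Write $f_if_i'=\{(f_i+f_i')/2\}^2-\{(f_i-f_i')/2\}^2$, and note that $(f\pm f')/2\in\cF$. The map $x\mapsto\xi_ix^2$ vanishes at zero and is $2|\xi_i|$-Lipschitz on $[-1,1]$. Symmetrization, the contraction inequality \cite[Theorem 4.12]{LT} and comparison of signs with Gaussians give
\[
\E\sup_{f,f'}\Big|\sum_i\xi_if_if_i'\Big|\le C\,\E\max_i|\xi_i|\cdot\E\sup_{f\in\cF}\ip{g}{f}.
\]
By Lemma~\ref{lem:width}(b), $\E\varepsilon\le G^{O(s)}\omega^{2/7}$.

When $\varepsilon\le1$, we have $|\wh L|\le G^{O(s)}\le n$ on $\cQ\times\cQ$. Proposition~\ref{prop:fw} and $L(\wh Q,Q^*)=0$ then give
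\begin{equation}\label{fit}
\frac1n\sum_i\|\wh Q_i\phi(v_i)\|^2=L(\wh Q,\wh Q-Q^*)\le\frac1n+2\varepsilon .
\end{equation}

\emph{Most subjects lie near their subspaces.} Constraint (ii) gives $\dim U_i=\rank(D_i)\le4(s+1)H$. The diagonal blocks of $T_i$ are within $1/2$ of the identity in operator norm. Its strictly lower part has norm at most $mG^{3s}$. There are $s+1$ blocks, so the Neumann series is finite and
\[
\|T_i^{-1}\|\le2\sum_{j=0}^s(2mG^{3s})^j\le G^{O(s^2)} .
\]
Since $\phi(v_i)=T_i^{-1}\wh Q_i\phi(v_i)-T_i^{-1}D_i\phi(v_i)$, we obtain
\[
\dist(\phi(v_i),U_i)\le G^{O(s^2)}\|\wh Q_i\phi(v_i)\| .
\]
Call $i$ bad if this distance exceeds $G^{-2s}$. By \eqref{fit} and Markov's inequality, the expected fraction of bad subjects is at most
\[
\Pr(\varepsilon>1)+G^{O(s^2)}(1/n+2\E\varepsilon)\le G^{O(s^2)}\omega^{2/7}\le G^{-2},
\]
provided $C_2$ is large. A bad subject has loss at most $4G^2$. The subspaces do not depend on $(y_i''')_{i\le n}$, so Lemma~\ref{lem:proj} applies to every other subject with $h=4(s+1)H$. It gives expected loss at most $80sH^{1/s}+1$. \hfill$\square$

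\begin{lemma}\label{lem:quad}
Let $M=\binom{d+s}{s}$ and $\eta=3^{-s}/(30M^2\sqrt d)$. There is a set $\cC\subset\R^d$ of at most $2M$ points, each of norm at most $C\sqrt{sd}$, with the following property. For every $a\in[-\eta,\eta]^d$, some law $\pi_a$ on $\cC$ has the same moments as $N(a,I_d)$ up to degree $s$.
\end{lemma}

\noindent\textbf{Proof.}
Let $\mu$ be the product Gauss--Hermite rule with $2s+1$ nodes in each coordinate. Its nodes have norm at most $C\sqrt{sd}$, and it agrees with $N(0,I_d)$ on polynomials of degree at most $4s$. Let $h(x)\in\R^{M-1}$ list the orthonormal Hermite polynomials of degrees $1$ to $s$.

For a unit vector $w$, the polynomial $F=\ip{w}{h}$ has $\E_\mu F=0$ and $\E_\mu F^2=1$. Gaussian hypercontractivity gives $\E_\mu F^4\le9^s$. By H\"older's inequality $\E_\mu|F|\ge3^{-s}$, so $F\ge3^{-s}/2$ at some node. The convex hull of the images of the nodes under $h$ therefore contains the centered ball of radius $3^{-s}/2$.

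We use the quantitative Steinitz theorem of Ivanov and Nasz\'odi \cite{IN}: a polytope in $\R^k$ that contains the centered unit ball has at most $2k$ vertices whose convex hull contains the centered ball of radius $1/(6k^2)$. It gives a set $\cC$ of at most $2M$ nodes such that the convex hull of $h(\cC)$ contains the centered ball of radius $3^{-s}/(12M^2)$.

For $g\sim N(0,I_d)$, the coordinates of $\E h(a+g)$ are $a^\beta/\sqrt{\beta!}$. Hence
\[
\|\E h(a+g)\|^2\le e^{\|a\|^2}-1\le2d\eta^2 .
\]
This vector lies in the ball, so it is a convex combination of $h(\cC)$. Let $\pi_a$ be the weight vector of least norm among such combinations, which is a measurable choice. \hfill$\square$

\begin{lemma}\label{lem:bayes}
Let the entries of $\Theta\in\R^{n\times d}$ be independent draws from a prior on $[-b,b]$, and let $Y=\Theta+E$ with standard Gaussian $E$. Let $\beta$ be the scalar Bayes risk. Suppose $\wh\Theta$ is a function of $Y$ and of variables independent of $(\Theta,E)$. Then $\E\|\wh\Theta-\Theta\|_F^2\ge nd\beta$. If $b^4=o(n)$, then also $\|\wh\Theta-\Theta\|_F^2/(nd)\ge\beta-o_P(1)$.
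\end{lemma}

\noindent\textbf{Proof.}
Truncate the entries of $\wh\Theta$ to $[-b,b]$, which does not increase the loss. Given the inputs of the estimator, the entries of $\Theta$ are independent. The normalized loss has conditional mean at least $(nd)^{-1}\sum_{i,j}\mathrm{Var}(\theta_{ij}\mid y_{ij})$, and conditional variance at most $16b^4/(nd)$. The displayed average has mean $\beta$ and variance at most $b^4/(nd)$. Both claims follow. \hfill$\square$

\end{document}
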